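# How Popular Can Fairness Be? Guaranteed Majorities When Resources Are Scarce

Claude

*Autonomous unpublished manuscript*

## Abstract

A group-fair allocation is γ-*popular* if a γ fraction of the population is at least as likely to be selected under it as under the scheme it replaces. Under a fixed budget, popular fair allocations need not exist. We ask what popularity can be guaranteed against every conventional scheme. For equal selection rates the answer is exactly 3/4. For equal distributions of selection probabilities across $m$ groups it is exactly $1/2+1/(2m)$. Both guarantees rely on overturning the ranking of individuals within a group. We show that forbidding this is governed by a square-root law: recovering a σ fraction of a group's allocation without reordering its members harms, in the worst case, a fraction of them between $\sqrt{\sigma}$ and $\sqrt{\sigma/(1-\sigma/2)}$. Consequently, selection rates can always be equalized with rankings intact and 57.5% popularity. With two groups, equalizing entire distributions costs nothing more in the worst case. With many groups a majority can become unattainable, although 34.9% popularity remains guaranteed.

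## 1 Introduction

A principal who replaces a conventional decision rule with a group-fair one can expect objections from those whose prospects worsen. Estornell et al. (2023) formalized this concern as *popularity*, the fraction of people whose probability of selection does not fall. They observed that randomized fair classifiers often have popularity below one half. They also gave a postprocessing algorithm, Direct Outcome Shift (DOS), that reaches a prescribed popularity γ.

Without a budget every γ is feasible, since selecting everyone equalizes selection rates and harms nobody. With a scarce resource, DOS finds a fair and γ-popular allocation provided that there is one. This leaves open whether fairness can win a majority at all when one group's gains must be paid for by another. We study the popularity that can be guaranteed whatever the conventional scheme may be.

The answer depends on whether the principal may reorder people. Suppose that $G_1$ has nine members, selected with probabilities $0.1,0.2,\dots,0.9$, and that $G_2$ has one member, who is never selected. Equal selection rates require moving probability $0.45$ from $G_1$ to $G_2$. Scaling $G_1$ down harms all nine members. Charging the whole amount to the top candidate harms only her, but puts her behind four members of her own group whom she outranks. If the ranking must be respected, one loser frees at most $0.1$ and two free at most $0.3$, so three must lose. Thus a tenth of the group's allocation costs a third of its members. We prove that this square-root behavior is essentially the worst possible.

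| Guaranteed popularity | Any reform | Order-preserving reform |
|---|---|---|
| Equal rates, any number of groups | $3/4$ | $\gamma^*\in[0.575,\,0.616]$ |
| Equal distributions, two groups | $3/4$ | the same $\gamma^*$ |
| Equal distributions, any number of groups | $1/2$ | in $[0.349,\,0.475]$ |

Table 1: The largest popularity attainable against every conventional scheme, with exact fairness and no added resources.

Our contributions, collected in Table 1, are as follows.

1. For every vector of group sizes, we determine the worst-case fraction of losers under unrestricted reforms. It is a maximum cut for equal rates, and a sum over all pairs of groups for equal distributions.
2. We prove the square-root law for order-preserving reforms, with the sharp leading constant. The reform that achieves it is computable in linear time after sorting.
3. We determine in which cells of Table 1 a majority always exists. It does in all but the last.
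4. For equal rates, we show that majority support is compatible with retaining a constant fraction of the utility of the best fair allocation.

**Related Work:** The closest work is Estornell et al. (2023), whose definition of popularity we use. Their algorithms treat γ as an input, concern two groups, and impose no order constraint. Other work on scarce resources bounds the utility lost to fairness (Donahue and Kleinberg 2020; Bachmat and Livni Navon 2026). Work on fair ranking bounds how far any one individual is demoted (Gorantla, Deshpande, and Louis 2021; García-Soriano and Bonchi 2021). Bredereck et al. (2026) study the complexity of reaching fairness by moving few goods, and Teh and Goldberg (2026) study finding a lottery that few stakeholders reject. We know of no earlier worst-case guarantee on the popularity of group-fair allocation.

Equalizing score distributions while preserving within-group ranks is the standard form of score repair (Feldman et al. 2015; Jiang et al. 2019; Chzhen et al. 2020). Lipton, McAuley, and Chouldechova (2018) argue that within-group reversals are undesirable. The usual repair averages the groups' quantile functions. It harms *every* member of a group whose quantiles exceed those of the others, so its popularity can be arbitrarily small.

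In political economy, Bierbrauer, Boyer, and Peichl (2021) characterize majority support for tax reforms in which the *change* in burden is monotone in income. We require only that the outcome be monotone. The value $1/2$ in Table 1, and the linear bound that certifies it, come from the General Lotto game (Bell and Cover 1980; Myerson 1993). We also use the classical shifted-quantile coupling (Rüschendorf 1982) and extreme-point rounding (Beck and Fiala 1981).

## 2 Preliminaries

We work with a large population and return to finite ones in Proposition 3.2 and Remark 3.7. There are $m\ge2$ disjoint groups, with weights $w_g>0$ summing to one. Write $w(A)=\sum_{g\in A}w_g$. A member of group $g$ is identified with her rank $u\in[0,1]$ in that group, with ties broken in a fixed way. We write $|E|$ for Lebesgue measure, and unmarked integrals are over $[0,1]$.

The conventional scheme selects agent $(g,u)$ with probability $P_g(u)$, where $P_g:[0,1]\to[0,1]$ is nondecreasing. Its *budget* is $s=\sum_g w_g\int P_g$, which we assume is positive. The *relative rate* of group $g$ is $r_g=\frac1s\int P_g$, so that $\sum_g w_gr_g=1$.

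**Definition 2.1. (Reform and loss):** *A reform is a tuple of measurable functions $Q_g:[0,1]\to[0,1]$ with $\sum_g w_g\int Q_g\le s$. Its loss is $\sum_g w_g|\{Q_g<P_g\}|$. It is γ-popular if its loss is at most $1-\gamma$.*

**Definition 2.2. (Fairness and order):** *A reform is β-fair if the rates $\int Q_g$ differ pairwise by at most β. It has rate parity if it is 0-fair. It has distributional parity if, for uniform $u$, the law of $Q_g(u)$ is the same for all $g$. It is order-preserving if every $Q_g$ is nondecreasing.*

Let $L_R(w)$ be the supremum, over conventional schemes, of the infimum loss of a reform with rate parity. Define $L_D(w)$ likewise for distributional parity. Let $L_R^\uparrow(w)$ and $L_D^\uparrow(w)$ be the versions for order-preserving reforms. Finally, put
$$\mathrm{cut}(w)=\max_{A\subseteq[m]}w(A)\,(1-w(A))\le\tfrac14 .$$

To *top up* a group means to replace $Q_g$ by $Q_g+\theta(1-Q_g)$ for some $\theta\in[0,1]$. This raises its rate to any desired higher value, preserves order, and creates no losers.

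We address three questions. 1) How large are these losses? 2) What does preserving order cost? 3) When is a majority guaranteed?

## 3 Guaranteeing Popularity through Postprocessing

### 3.1 Unrestricted Reforms

We first identify the values of γ for which the allocation problem solved by DOS is always feasible, when outcomes are required to be probabilities.

**Theorem 3.1.** *For $\beta\in[0,1]$, every conventional scheme has a β-fair reform with loss at most $(1-\beta)\,\mathrm{cut}(w)$, and this is tight for every $w$. In particular, $L_R(w)=\mathrm{cut}(w)$.*

*Proof.* Give group $g$ the target rate $s(\beta r_g+1-\beta)$. These targets are β-fair and average to $s$. Let $A=\{g:r_g>1\}$. For $g\in A$, set the probabilities of the top $(1-\beta)(1-1/r_g)$ fraction of the group to zero. Every group is now at or below its target, and we top it up. Cauchy–Schwarz and $\sum_{A}w_gr_g\le1$ give $\sum_A w_g/r_g\ge w(A)^2$. The loss is therefore at most $(1-\beta)(w(A)-w(A)^2)$.

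For tightness, take any $A$ with $a=w(A)\in(0,1)$. Let $P_g\equiv1$ on $A$ and $P_g\equiv0$ elsewhere. If a β-fair reform has average rate $x$ on $A$, then $ax+(1-a)(x-\beta)\le a$, so $x\le a+(1-a)\beta$. At most an $x$ fraction of $A$ keeps probability one. The loss is at least $a(1-x)\ge(1-\beta)a(1-a)$. □

The constant $3/4$ extends to overlapping groups and to other metrics.

**Proposition 3.2.** *Let $p\in[0,1]^n$ have mean $s>0$, and fix $d$ linear functionals on $\mathbb R^n$, one of which is the sum. One linear program finds $q\in[0,1]^n$ that agrees with $(s,\dots,s)$ on all $d$ functionals and has $q_i<p_i$ for at most $n/4+d$ agents.*

*Proof.* Let $I=\{i:p_i>s\}$. Fix $q_i=s$ outside $I$, require $q_i\in[0,p_i]$ on $I$, and impose the $d$ equalities. This polytope contains $(s,\dots,s)$. Take a vertex maximizing $\sum_I q_i/p_i$. At most $d$ of its coordinates in $I$ lie strictly between their bounds. The number of zero coordinates in $I$ is at most
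$$\sum_I(1-q_i/p_i)\le\sum_I(1-s/p_i)\le\sum_I \frac{p_i}{4s}\le \frac n4 .\qquad□$$

The uniform lottery has equal positive, true positive and false positive rates on all groups. Given labels, the proposition thus equalizes all three at once. It also shows how permissive unrestricted reforms are: an allocation with the group statistics of a blind lottery can be about $3/4$-popular. This is a further reason to study order preservation.

**Theorem 3.3.** *For every $w$, $L_D(w)=\sum_{g<h}w_gw_h$. Hence the popularity guaranteed with $m$ groups is exactly $\frac12+\frac1{2m}$.*

*Proof.* Let $F_g(x)=|\{P_g\le x\}|$, $F=\sum_g w_gF_g$, and $N(v)=\min\{x\ge0:F(x)\ge v\}$. Put $d_g=\sup_x(F(x)-F_g(x))\in[0,1]$ and
$$Q_g(u)=N\big((u+d_g)\bmod 1\big).$$
Each $Q_g$ has law $F$, whose mean is $s$. For $u<1-d_g$ we have $F(Q_g(u))\ge u+d_g$, so $F_g(Q_g(u))\ge u$. This implies $P_g(u)\le Q_g(u)$ whenever $u>0$ is a continuity point of $P_g$. The loss is thus at most $\sum_g w_gd_g$. For any $x_1,\dots,x_m$,
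$$\sum_g w_g\big(F(x_g)-F_g(x_g)\big)=\sum_{g<h}w_gw_h\Big(\big[F_h(x_g)-F_h(x_h)\big]+\big[F_g(x_h)-F_g(x_g)\big]\Big).$$
In each summand one bracket is nonpositive and the other is at most one. This proves the upper bound.

For tightness, let $P_1\equiv0$ and $P_g\equiv w_2+\dots+w_g$. For $x\ge0$, the groups with $P_g\le x$ have total weight at most $w_1+x$. If $X$ has the common law of a reform, its popularity is at most
$$w_1+\mathbb E X\le w_1+s=\sum_g w_g(w_1+\dots+w_g)=1-\sum_{g<h}w_gw_h.$$
Finally, $\sum_{g<h}w_gw_h=\frac12(1-\sum_g w_g^2)$ is largest at equal weights. □

### 3.2 A Square-Root Law for Order-Preserving Reforms

When order is preserved, a loser cannot be pushed below any lower-ranked member of her group. The amount she gives up then depends on who else loses, and no fixed set of losers works for all inputs. We show that a good set can be found among the *arcs* obtained by bending the ranking into a circle.

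**Lemma 3.4.** *Let $0\le p_1\le\dots\le p_n$ and $1\le k\le n$. There is a sequence $0\le q_1\le\dots\le q_n$ with $q_i\le p_i$, differing from $p$ in at most $k$ places, such that*
$$\sum_i(p_i-q_i)\ \ge\ \frac{\sum_i p_i}{n^2/k^2+1/2}.$$

*Proof.* For $k=n$ take $q=0$, so assume $k<n$. For $j\in[n]$, let $A_j=\{j,\dots,j+k-1\}$ with indices modulo $n$. Put $p_0=0$. Define $q^j_i=p_{i'}$, where $i'$ is the largest index in $[i]\setminus A_j$, or $0$ if there is none. Then $q^j$ is nondecreasing and equals $p$ outside $A_j$. Let $S_j=\sum_i(p_i-q_i^j)$ be its saving. We will find weights $x_j\ge0$ of small total with $\sum_j x_jS_j=\sum_i p_i$.

Write $h_t=n-t+1$, so that $\sum_i p_i=\sum_t(p_t-p_{t-1})h_t$. Agent $i\ge t$ gives up the increment $p_t-p_{t-1}$ exactly when $t,\dots,i$ all lie in $A_j$. If $t\equiv j+d$ with $0\le d<k$, there are $\min(k-d,h_t)$ such agents. If $t\notin A_j$ there are none. It therefore suffices to find a nonnegative $n$-periodic sequence $x$ with
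$$\sum_{d=0}^{k-1}\min(k-d,h_t)\,x_{t-d}=h_t\qquad(t=1,\dots,n).\tag{$E_t$}$$

*Existence.* Start from any probability vector $(x_{1-k},\dots,x_0)$. Solve $(E_1),\dots,(E_n)$ in turn for $x_1,\dots,x_n$, ignoring periodicity. We claim that every $x_t$ is nonnegative.

In $(E_1)$, the terms with $d\ge1$ sum to at most $k-1<h_1$, so $x_1\ge0$. For $t\ge2$, the integer $c=\min(k-d,h_t)$ satisfies
$$c\le\frac{h_t}{h_t+1}(c+1)=\frac{h_t}{h_{t-1}}\min\big(k-(d-1),h_{t-1}\big).$$
By induction and $(E_{t-1})$, the terms of $(E_t)$ with $d\ge1$ sum to at most $h_t$. Hence $x_t\ge0$.

Since $h_n=1$, equation $(E_n)$ says that $(x_{n-k+1},\dots,x_n)$ is again a probability vector. We have thus defined an affine map of the simplex into itself. A fixed point of this map gives a periodic solution.

*Total weight.* Let $T(k)=k(k+1)/2$, and sum $(E_t)$ over $t$. The right side is $T(n)$. On the left, an arc that does not wrap around has coefficient $T(k)$. An arc that wraps, with pieces of sizes $a$ and $k-a$, has coefficient
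$$T(a)+T(k-a)=T(k)-a(k-a)\ge T(k)/2.$$
Wrapping arcs have $j>n-k+1$, so by $(E_n)$ their total weight is at most one. Hence $T(n)\ge T(k)\big(\sum_j x_j-\tfrac12\big)$, and
$$\sum_j x_j\le \frac{T(n)}{T(k)}+\frac12\le\frac{n^2}{k^2}+\frac12.$$
Since $\sum_j x_jS_j=\sum_i p_i$, the arc with the largest saving proves the lemma. □

For a nondecreasing $P:[0,1]\to[0,1]$ and $\sigma\in[0,1]$, define
$$\varphi_P(\sigma)=\min\Big\{|\{Q<P\}|\ :\ Q:[0,1]\to[0,1]\text{ nondecreasing},\ \textstyle\int Q\le(1-\sigma)\int P\Big\},$$
and let $\varphi(\sigma)=\sup_P\varphi_P(\sigma)$.

The minimum is attained. By Helly's selection theorem, any sequence of nondecreasing functions $Q^n:[0,1]\to[0,1]$ has a subsequence converging pointwise to some $Q$. Along it the integrals converge, and Fatou's lemma gives $|\{Q<P\}|\le\liminf|\{Q^n<P\}|$.

**Theorem 3.5 (Square-root law).** *For all $\sigma\in[0,1]$,*
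$$\sqrt\sigma\ \le\ \varphi(\sigma)\ \le\ \sqrt{\frac{\sigma}{1-\sigma/2}}.$$

*Proof.* For the lower bound, take $P(u)=u$ and any feasible $Q$, and let $E=\{Q<P\}$. If $u\in E$, monotonicity of $Q$ gives $(Q(u),u]\subseteq E$. Therefore
$$\frac\sigma2\le\int_E(u-Q(u))\,du\le\int_E|E\cap[0,u]|\,du=\frac{|E|^2}2.$$

For the upper bound, let $\ell$ denote the right side. We may assume $0<\ell<1$, and then $1/\sigma=\ell^{-2}+1/2$. Apply Lemma 3.4 with $p_i=P(i/n)$ and $k=\lceil\ell n\rceil$. Let $Q^n$ equal $q_i$ on $(\frac{i-1}n,\frac in]$, with $Q^n(0)=0$. Then $\int Q^n\le(1-\sigma)(\int P+1/n)$ and $|\{Q^n<P\}|\le \ell+1/n$. Now pass to a pointwise limit as above. □

### 3.3 Rate Parity for Order-Preserving Reforms

Define
$$\lambda^*=\sup_{\sigma\in[0,1]}(1-\sigma)\varphi(\sigma),\qquad\gamma^*=1-\lambda^*.$$
Theorem 3.5 at $\sigma=1/3$ gives $\lambda^*\ge2/(3\sqrt3)>0.384$. The function $(1-\sigma)\sqrt{\sigma/(1-\sigma/2)}$ is largest at $\sigma=(3-\sqrt5)/2$, where its value is below $0.4247$. Hence $0.575<\gamma^*<0.616$.

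**Theorem 3.6.** *Every conventional scheme has an order-preserving, $\gamma^*$-popular reform with rate parity, in which no member of a group with $r_g\le1$ loses. No larger constant is possible. Moreover,*
$$\max_{A\subseteq[m]} w(A)\,\varphi(1-w(A))\ \le\ L_R^\uparrow(w)\ \le\ \min\big\{\lambda^*,\sqrt{\mathrm{cut}(w)}\big\}.$$

*Proof.* Let $A=\{g:r_g>1\}$. From each $g\in A$ recover a fraction $\sigma_g=1-1/r_g$ of its allocation, harming at most a $\varphi(\sigma_g)$ fraction of its members. Then top up every group to rate $s$.

Since $\varphi(\sigma_g)\le\lambda^*/(1-\sigma_g)=\lambda^*r_g$, the loss is at most $\lambda^*\sum_g w_gr_g=\lambda^*$. Theorem 3.5 also gives $\varphi(\sigma_g)\le\sqrt{\sigma_g/(1-\sigma_g)}=\sqrt{r_g-1}$. By Cauchy–Schwarz, the loss is at most
$$\Big(w(A)\sum_{g\in A}w_g(r_g-1)\Big)^{1/2}\le\sqrt{w(A)(1-w(A))}.$$

For the lower bound, take any nonempty $A$. Give its groups a common function $P$ and give all other groups zero. Under rate parity, every group has rate at most $w(A)\int P$. The loss is then at least $w(A)\varphi_P(1-w(A))$, and we take the supremum over $P$. Two groups of weights $1-\sigma$ and $\sigma$ show that $\lambda^*$ cannot be lowered. □

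**Remark 3.7.** *In a finite group of size $n_g$, apply Lemma 3.4 directly, with $k=\min\{n_g,\lceil n_g\sqrt{\sigma_g/(1-\sigma_g/2)}\rceil\}$. Prefix sums give each arc's saving in constant time, and the weights $x_j$ need not be computed. For $n$ sorted agents, this yields exact rate parity in $O(n)$ time, with order preserved and at most $0.425n+m$ losers.*

The principal can also preserve part of a preferred fair model.

**Corollary 3.8.** *Let $Q^F$ be any reform with rate parity, and let $\rho\in[0,1)$. There is a reform $Q\ge\rho Q^F$ with rate parity and loss at most $1/(4(1-\rho))$. If $Q^F$ is order-preserving, there is an order-preserving such $Q$ with loss at most $\lambda^*/(1-\rho)$.*

*Proof.* For each group with $r_g>1-\rho$, recover the fraction $\sigma_g=1-(1-\rho)/r_g$. Without the order constraint, this harms a fraction at most $\sigma_g\le1/(4(1-\sigma_g))$ of the group. With it, the fraction is at most $\lambda^*/(1-\sigma_g)$. Summing with weights $w_g$ gives the two bounds. The resulting $Q'$ has all rates at most $(1-\rho)s$. Take $\min(1,Q'_g+\rho Q^F_g)$ and top up to rate $s$. □

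Such a $Q$ retains a ρ fraction of every nonnegative linear utility of $Q^F$, such as its true positive count. Popularity one half is thus compatible with $\rho=1/2$ in general, and with $\rho=0.15$ under order preservation.

The guarantees for rate parity also do not depend on counting indifferent agents. Taking $Q^F\equiv s$ and ρ small, every agent unharmed by $Q'$ strictly gains, unless she was already certain to be selected.

### 3.4 Distributional Parity for Order-Preserving Reforms

Nondecreasing functions with the same law agree almost everywhere. A reform that has distributional parity and preserves order is therefore a single nondecreasing $Q$, used for all groups, with $\int Q\le s$. To construct one, we use the fact that φ also governs savings measured above a floor.

**Lemma 3.9.** *Let $0\le R\le P\le1$ be nondecreasing on $[0,1]$, let ν be a finite nonatomic Borel measure on $[0,1]$, and let $\sigma\in[0,1]$. There is a nondecreasing $T$ with $0\le T\le P$ such that*
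$$\nu\{T<P\}\le\varphi(\sigma)\,\nu[0,1]\quad\text{and}\quad\int(T-R)_+\,d\nu\le(1-\sigma)\int(P-R)\,d\nu.$$

The proof is in Section A of the Supplement.

**Theorem 3.10.** *For two groups of weights $1-\varepsilon$ and $\varepsilon\le1/2$,*
$$L_D^\uparrow(w)=L_R^\uparrow(w)=\max\{(1-\varepsilon)\varphi(\varepsilon),\ \varepsilon\varphi(1-\varepsilon)\}.$$
*This value lies between $(1-\varepsilon)\sqrt\varepsilon$ and $(1-\varepsilon)\sqrt{\varepsilon/(1-\varepsilon/2)}$, and it is at most $\lambda^*$.*

*Proof.* Distributional parity implies rate parity. By Theorem 3.6, it suffices to bound $L_D^\uparrow(w)$ from above by the displayed maximum.

Let $R=\min(P_1,P_2)$ and $D_g=\{P_g>R\}$. The sets $D_1$ and $D_2$ are disjoint. Apply Lemma 3.9 to $R\le P_g$, with $\sigma=1-w_g$ and with ν equal to Lebesgue measure on $D_g$. Call the result $T_g$, and put $Q=\max(R,T_1,T_2)$. This function is nondecreasing. Outside $D_g$ we have $T_g\le P_g=R$, so
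$$\int Q\le\int R+\sum_g w_g\int(P_g-R)=s.$$
A member of group $g$ can lose only at a rank in $D_g\cap\{T_g<P_g\}$. The loss is thus at most
$$\sum_g w_g\,\varphi(1-w_g)\,|D_g|\le\max_g w_g\,\varphi(1-w_g).$$

The numerical bounds follow from Theorem 3.5. Its upper bound for the first term of the maximum dominates that for the second, because $\varepsilon(2-\varepsilon)\le1-\varepsilon^2$. □

For a minority of 10%, the worst-case loss under either notion of parity is exactly 9% if people may be reordered. It is between 28.4% and 29.2% if they may not.

With many groups, a constant level of support survives but a majority does not.

**Theorem 3.11.** *(a) Every conventional scheme has an order-preserving, $0.349$-popular reform with distributional parity.*

*(b) For $m$ groups of equal size, there is a conventional scheme against which every such reform has popularity at most $0.475+1/m$. This is below one half for $m\ge41$.*

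*Proof of (a).* Let $\gamma=0.349$. Theorem 3.5 gives $\varphi(\gamma)\le\sqrt{0.698/1.651}<0.651=1-\gamma$.

For $\alpha\in[0,1]$, let $H_\alpha(u)$ be the least $x\ge0$ such that the groups with $P_g(u)\le x$ have total weight at least α. It is nondecreasing in both α and $u$. Its cost $c(\alpha)=\int H_\alpha$ satisfies $\int c(\alpha)\,d\alpha=s$.

For $t\in[0,1]$, set $a=\gamma(1-t)$ and $b=\gamma+(1-\gamma)t$. The average over $t$ of $\gamma c(a)+(1-\gamma)c(b)$ is $\int_0^\gamma c+\int_\gamma^1c=s$. Fix a $t$ for which this expression is at most $s$.

Apply Lemma 3.9 to $H_a\le H_b$, with Lebesgue measure and $\sigma=\gamma$, and put $Q=\max(H_a,T)$. Then
$$\int Q\le c(a)+(1-\gamma)(c(b)-c(a))\le s.$$
We have $Q\ge H_a$ everywhere, and $Q\ge H_b$ on a set of measure at least $1-\varphi(\gamma)\ge\gamma$. The popularity is therefore at least $(1-\gamma)a+\gamma b=\gamma$. □

Part (b) is proved in Section B of the Supplement. In that construction, support is cheapest to obtain at low ranks, whereas an order-preserving reform must spend most at high ranks.

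## 4 Conclusion

Scarcity alone never prevents a fair allocation from winning a majority. This remains true if the principal must preserve within-group rankings, or must equalize entire distributions. With two groups it remains true under both requirements at once, but with many groups it can fail. Preserving rankings has a substantial cost: accommodating a small minority of size ε can require harming about $\sqrt\varepsilon$ of the population, compared with about ε otherwise.

We have bounded, but not determined, the constant $\gamma^*$ and the constant of Theorem 3.11. The least number of groups at which a majority can fail is also open, and lies between 3 and 41. Our results concern the worst case, and popularity counts losers without weighing how much they lose. A principal should consider the size of those losses as well.

## References

Bachmat, E.; and Livni Navon, I. 2026. Fairness in limited resource prediction-driven decisions. arXiv:2602.23026.

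Beck, J.; and Fiala, T. 1981. "Integer-making" theorems. *Discrete Applied Mathematics*, 3(1).

Bell, R. M.; and Cover, T. M. 1980. Competitive optimality of logarithmic investment. *Mathematics of Operations Research*, 5(2).

Bierbrauer, F. J.; Boyer, P. C.; and Peichl, A. 2021. Politically feasible reforms of nonlinear tax systems. *American Economic Review*, 111(1).

Bredereck, R.; Deltl, E.; Inamdar, T.; Jain, P.; Pandey, P.; and Sun, B. 2026. Reaching fairness by reallocating goods. arXiv:2608.30669.

Chzhen, E.; Denis, C.; Hebiri, M.; Oneto, L.; and Pontil, M. 2020. Fair regression with Wasserstein barycenters. In *NeurIPS*.

Donahue, K.; and Kleinberg, J. 2020. Fairness and utilization in allocating resources with uncertain demand. In *Conference on Fairness, Accountability, and Transparency*.

Estornell, A.; Das, S.; Juba, B.; and Vorobeychik, Y. 2023. Popularizing fairness: Group fairness and individual welfare. In *AAAI*.

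Feldman, M.; Friedler, S. A.; Moeller, J.; Scheidegger, C.; and Venkatasubramanian, S. 2015. Certifying and removing disparate impact. In *KDD*.

García-Soriano, D.; and Bonchi, F. 2021. Maxmin-fair ranking: Individual fairness under group-fairness constraints. In *KDD*.

Gorantla, S.; Deshpande, A.; and Louis, A. 2021. On the problem of underranking in group-fair ranking. In *ICML*.

Jiang, R.; Pacchiano, A.; Stepleton, T.; Jiang, H.; and Chiappa, S. 2019. Wasserstein fair classification. In *UAI*.

Lipton, Z.; McAuley, J.; and Chouldechova, A. 2018. Does mitigating ML's impact disparity require treatment disparity? In *NeurIPS*.

Myerson, R. B. 1993. Incentives to cultivate favored minorities under alternative electoral systems. *American Political Science Review*, 87(4).

Rüschendorf, L. 1982. Random variables with maximum sums. *Advances in Applied Probability*, 14(3).

Teh, N.; and Goldberg, P. W. 2026. Learning lotteries with minimal stakeholder violations from membership queries. arXiv:2610.37828.

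# Supplement

## A Savings Above a Floor

*Proof of Lemma 3.9.* If $\nu=0$, take $T=P$. Otherwise normalize ν to be a probability measure.

We first remove the floor by a change of scale. Let $y(x)=\nu\{P>x\}$ and $z(x)=\nu\{R>x\}\le y(x)$. Put $\theta(x)=1-z(x)/y(x)$, with $\theta(x)=0$ when $y(x)=0$, and let $\psi(t)=\int_0^t\theta$. The function $\psi:[0,1]\to[0,1]$ is continuous and nondecreasing.

Let $T$ be nondecreasing with $0\le T\le P$. The sets $\{T>x\}$ and $\{R>x\}$ are upper intervals, so one contains the other. Also $\nu\{T>x\}\le y(x)$. Hence
$$\int(T-R)_+\,d\nu=\int\big(\nu\{T>x\}-z(x)\big)_+dx\le\int\nu\{T>x\}\,\theta(x)\,dx=\int\psi(T)\,d\nu,\tag{1}$$
with equality when $T=P$.

Next we pass to Lebesgue measure. Let $\tau(u)=\nu[0,u]$ and $\iota(v)=\min\{u\in[0,1]:\tau(u)\ge v\}$. Since ν is nonatomic, τ carries ν to Lebesgue measure, and $\iota(\tau(u))=u$ for ν-almost every $u$. Apply the definition of φ to the nondecreasing function $\psi\circ P\circ\iota$. This gives a nondecreasing $S\ge0$ such that
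$$\int S\circ\tau\,d\nu\le(1-\sigma)\int\psi(P)\,d\nu,$$
and such that $W=\{u:S(\tau(u))\ge\psi(P(u))\}$ has $\nu(W)\ge1-\varphi(\sigma)$.

Define $T(u)=\sup\{P(v):v\in W,\ v\le u\}$, with $\sup\emptyset=0$. Then $T$ is nondecreasing, $T\le P$, and $T=P$ on $W$. Continuity of ψ and monotonicity of $S\circ\tau$ give $\psi(T)\le S\circ\tau$. By (1),
$$\int(T-R)_+\,d\nu\le(1-\sigma)\int\psi(P)\,d\nu=(1-\sigma)\int(P-R)\,d\nu.\qquad□$$

## B A Population Without a Majority for Order-Preserving Distributional Parity

*Proof of Theorem 3.11(b).* We measure probabilities in units of $1/3$, so that they range over $[0,3]$. For $x\ge0$ and $u\in[0,1]$, let
$$F(x,u)=\frac3{40}+\Big(\frac{13}{20}-\frac u2\Big)x+\frac{(x-1)_+}4 .$$
This function is continuous and increasing in $x$, and nonincreasing in $u$. Hence
$$H(\alpha,u)=\min\{x\ge0:F(x,u)\ge\alpha\}$$
is nondecreasing in both arguments on $[0,1]^2$. It is at most $H(1,1)=47/16<3$. Define the conventional scheme by $P_g(u)=H\big(\frac{g-1}m,u\big)$.

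*The budget is below one unit.* Put $\kappa(u)=\frac9{10}-\frac u2$. Then
$$1-F(x,u)=\frac{47}{40}-\kappa(u)x-\frac{(1-x)_+}4,$$
and this is positive for $x\le1$. Since $H$ is nondecreasing in α,
$$s\le\iint H=\int_0^1\!\!\int_0^\infty(1-F(x,u))_+\,dx\,du=\int_0^1\Big(\frac{(47/40)^2}{2\kappa(u)}-\frac18\Big)du=\Big(\frac{47}{40}\Big)^2\ln\frac94-\frac18<0.995.$$

*One unit does not buy a majority.* Let $Q\ge0$ be nondecreasing with $\int Q\le s$. Adding a positive constant cannot reduce popularity, and we will not use an upper bound on $Q$. We may therefore assume $\int Q=1$.

Agent $(g,u)$ is unharmed exactly when $(g-1)/m\le F(Q(u),u)$. The popularity is thus at most
$$\frac1m+\int F(Q(u),u)\,du=\frac1m+\frac{19}{40}-\frac12\int\Big(u-\frac12\Big)Q(u)\,du+\frac14\int(Q-1)_+ .\tag{2}$$

Let $K(t)=\int_t^1(Q-1)$. Since $Q$ is nondecreasing, $K$ is concave and $\max K=\int(Q-1)_+$. Also $K(0)=K(1)=0$. A concave function on $[0,1]$ that vanishes at both endpoints has integral at least half its maximum, so
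$$\int\Big(u-\frac12\Big)Q(u)\,du=\int K\ \ge\ \frac12\int(Q-1)_+.$$
The last two terms of (2) therefore have a nonpositive sum, and the popularity is at most $19/40+1/m$. □
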